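# The limiting distribution of sample points in a cover partitioning method with random cuts

Claude

*Autonomous unpublished manuscript*

The TILECUTTER method of Price, Reale, and Robertson minimizes a function over a box by repeatedly cutting every tile which is Pareto optimal for size and function value. We determine where it places its sample points. Cuts are uniformly random, there are no restarts and no minimum tile size, and the objective is continuous with contours of measure zero. Let $r(x)$ be the fraction of the box on which the objective is at most its value at $x$. Away from the global minimizers, the sample points after $k$ iterations have asymptotic density $k^2/(4r(x))$ with respect to normalized volume, with probability 1. This law depends neither on the dimension nor on the width of the interval from which the cuts are drawn. Its constant comes from Ulam's problem on increasing subsequences. When the global minimizer is also unique and non-degenerate, an asymptotic formula for the number of function evaluations is obtained, and the error after $N$ evaluations is shown to be $\exp(-\Theta(N^{1/3}))$.

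**Keywords:** dividing rectangles; longest increasing subsequence; Pareto selection; stochastic global optimization; tilecutter

## 1. Introduction

Consider the problem

$$\min_{x\in\Omega} f(x), \tag{1}$$

where $\Omega\subset R^n$ is a box, scaled so that its Lebesgue measure $m(\Omega)$ is 1. The DIRECT algorithm [9] attacks (1) by refining a cover of $\Omega$ by boxes, or tiles, each holding one sample point. Price, Reale, and Robertson [13] introduced a stochastic relative called TILECUTTER. In their implementation a tile is cut whenever every other tile is smaller or higher. The cut is random, subject to the ratio of the measures of the two pieces being at most a parameter $A\ge1$.

They report that performance depends little on $A$, except that $A=1$ behaves differently. They observe that random cuts make all tile sizes distinct, which allows more tiles to be selected and makes the search more global. This raises a question. How does the method distribute its sample points, and why should the amount of randomness not matter?

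We answer this for continuous $f$ with contours of measure zero, when there are no restarts and no minimum tile size. Define the *rank* of a point by

$$r(x)=m\{y\in\Omega: f(y)\le f(x)\}.$$

Theorem 3.5 shows that for every $A>1$, away from the global minimizers, the sample points after $k$ iterations have asymptotic density

$$\frac{k^2}{4\,r(x)}. \tag{2}$$

For $A=1$ the corresponding number of points is only $O(k)$.

Theorem 3.11 extends the analysis to all scales around a unique non-degenerate global minimizer. Let $x^{(k)}$ be the best-known point and $N_k$ the number of function evaluations after $k$ iterations. Then

$$N_k\sim\frac12\sum_{j=0}^k (k-j)\log\frac1{r(x^{(j)})}, \tag{3}$$

and the error after $N$ evaluations is $\exp(-\Theta(N^{1/3}))$.

The nearest rate results we know concern fixed hierarchical partitions. At such minimizers, Munos' SOO [12] has error at most $\exp(-c\sqrt N)$, and SequOOL [2] has error at most $\exp(-cN/\log N)$. These analyses use a prescribed limit on the number of cells cut at each depth. With random cuts, the number of tiles cut in an iteration is itself the unknown. Pareto selection has also been used in deterministic methods [11], and asymptotic analyses exist for one-dimensional P-algorithms [5]. We know of no earlier sampling law for Pareto selection with random cuts.

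Two probabilistic problems are closely related. Kakutani's procedure cuts only the longest interval, and its cut points are asymptotically uniform [15]. Non-dominated sorting repeatedly deletes the Pareto front of a fixed sample. For independent points, Calder, Esedoğlu, and Hero [4] found its continuum limit, building on work on longest chains [7,8,10,16].

We borrow the link between Pareto fronts and chains from that work, but its theorems do not apply directly. Here each deleted tile is replaced by two others, their sizes are dependent, and one inherits its parent's function value. In addition, (3) needs estimates which are uniform down to exponentially small ranks.

## 2. The algorithm

The size $|T|$ of a tile $T$ is the sum of its edge lengths, and $\|\cdot\|$ is the 1-norm. Until Section 4.2 we take $A>1$. Put $\alpha=1/(1+A)$ and $\rho=1-\alpha/n$. All random choices in [13] are taken to be independent and uniform, which gives the following method.

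ALGORITHM 1

(1) *Start with the single tile $\Omega$ and a uniform sample point in it.*

(2) *Select each tile of the cover for which every other tile of the cover is smaller or has a higher function value.*

(3) *Cut each selected tile across its longest edge, at a fraction of that edge drawn uniformly from $[\alpha,1-\alpha]$. Break ties between edges by index.*

(4) *Draw a uniform sample point in each new tile which lacks one, and go to step* 2.

One pass through steps 2–4 is an iteration. The following is assumed throughout.

ASSUMPTION 2.1 *The function $f$ is continuous on $\Omega$, and $m\{f=\phi\}=0$ for every $\phi\in R$.*

The distribution function of $f$ is then continuous, and strictly increasing on the range of $f$. Hence $r$ is continuous, orders points as $f$ does, and satisfies $m\{r\in I\}=|I|$ for each interval $I\subseteq[0,1]$.

### 2.1 *The tree of tiles*

All random choices can be made in advance, by cutting $\Omega$, then both of its children, and so on. From now on a tile is any member of this infinite binary tree. Each tile $T$ has a sample point $X_T$, inherited from its parent if possible and otherwise drawn uniformly. Its *height* is $h(T)=r(X_T)$.

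If $X_P$ is uniform on $P$, then the points of the two children are independent and uniform, whichever child inherits. By induction, given all the cuts, tiles with disjoint interiors have independent uniform sample points.

Let $\ell(P)$ be the length of the longest edge of $P$. Given $P$, the size of a specified child $T$ is uniform on

$$W_P=\big[\,|P|-(1-\alpha)\ell(P),\ |P|-\alpha\ell(P)\,\big]. \tag{4}$$

In particular $\alpha|P|\le|T|\le\rho|P|$. The ratio of shortest to longest edge never falls below $\beta$, the lesser of $\alpha$ and that ratio for $\Omega$. Thus $m(T)\asymp|T|^n$, where $\asymp$ means equality up to positive constant factors.

With probability 1, different tiles have different sizes, and tiles with disjoint interiors have different heights.

### 2.2 *When a tile is cut*

Let $t(T)$ be the iteration in which $T$ is cut. It is finite, because the largest tile of the cover is always selected and only finitely many tiles exceed any given size.

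DEFINITION 2.2 *Write $T'\prec T$ if $|T'|>|T|$ and $h(T')<h(T)$. A chain is a set of tiles totally ordered by $\prec$.*

PROPOSITION 2.3

(1) *The members of a chain are cut in different iterations.*

(2) *If $T$ has parent $P$ and $t(P)<j<t(T)$, then some $T'\prec T$ is cut in iteration $j$.*

(3) *Each tile $T$ has a history $\Omega=T_1,\ldots,T_{t(T)}=T$ in which $t(T_j)=j$, and for each $j$ either $T_j$ is the parent of $T_{j+1}$ or $T_j\prec T_{j+1}$.*

*Proof* The selected tiles are the minimal elements of the cover under $\prec$. No two of them are comparable, which gives (1). Every other tile of the cover is preceded by a minimal one, which gives (2). Working backwards from $T$ with (2) gives (3). ■

Steps of the first kind in a history are called *parent steps*. Sizes decrease along a history, and heights can fall only at parent steps.

## 3. Convergence results

We first estimate the lengths of chains and histories. These estimates give the sampling law, and then the rate of convergence. Two published results are used.

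* Let $L_N$ be the length of the longest increasing subsequence of a uniform random permutation of $N$ objects. Then $L_N/\sqrt N\to2$ in probability [10,16]. Together with the concentration inequality in [14, Section 7.1], this gives for each $\delta>0$ constants $C,c>0$ with
$$\Pr\big(|L_N-2\sqrt N|>\delta\sqrt N\big)\le Ce^{-c\sqrt N}. \tag{5}$$
* For a random walk whose steps are positive, bounded, and have a density, the overshoot of a level converges in total variation as the level tends to infinity [1, Chapters VI–VII].

### 3.1 *Chains of tiles*

Let $\lambda_Q(\sigma)\,\mathrm d\sigma$ be the expected number of proper descendants of a box $Q$ with size in $\mathrm d\sigma$. The next result uses the standard tagged fragment method [3].

PROPOSITION 3.1 *There is a constant $\kappa=\kappa(n,A)>0$ such that*

$$\lambda_Q(\sigma)=(1+o(1))\,\kappa n\,m(Q)\,\sigma^{-n-1}\quad\text{as }\sigma/|Q|\to0,$$

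*uniformly over boxes whose ratio of shortest to longest edge is at least $\beta$.*

*Proof* Put $\zeta=\sigma/\alpha$, and assume every edge of $Q$ exceeds $\zeta$. By (4), $\lambda_Q(\sigma)$ is the expected sum of $2/|W_P|$ over the tiles $P\subseteq Q$ with $\sigma\in W_P$. Such tiles have $|P|\le\zeta$.

Partition $Q$ into the tiles $R$ which are the first in their line of descent to have no edge longer than $\zeta$. Each contributing $P$ lies in one of them. If $R^*$ is the one containing an independent uniform point of $Q$, then

$$\lambda_Q(\sigma)=E\sum_R\lambda_R(\sigma)=m(Q)\,E\big[\lambda_{R^*}(\sigma)/m(R^*)\big].$$

The edges of $R^*$ lie in $(\alpha\zeta,\zeta]$. Write them as $\zeta e^{-\xi_i}$. By scaling, $\sigma^{n+1}\lambda_{R^*}(\sigma)/m(R^*)$ is a bounded measurable function of $(\xi_1,\ldots,\xi_n)$ which does not depend on $\sigma$ or $Q$.

Along the line of descent of the uniform point, the cut edges are multiplied by independent factors with density $2v/(1-2\alpha)$ on $[\alpha,1-\alpha]$. An edge of length at most $\zeta$ is not cut while another exceeds $\zeta$. Hence the $\xi_i$ are the overshoots of $n$ independent random walks, over levels which tend uniformly to infinity. Convergence in total variation gives a limit $\kappa n$.

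This limit is positive, because the tiles with sizes in $(\alpha\sigma,\sigma]$ cover $Q$ and each has measure at most $\sigma^n$. ■

Define the *fineness* of a tile by $z(T)=\kappa|T|^{-n}$, and let $s(Z)=(\kappa/Z)^{1/n}$ be the size corresponding to fineness $Z$. In these units there is asymptotically one tile per unit of volume and per unit of fineness.

DEFINITION 3.2 *A measurable set $B\subseteq\Omega$ is $K$-resolved at $Z$ if $Ks(Z)<|\Omega|$, and the points of $\Omega$ within distance $Ks(Z)$ of both $B$ and $\Omega\setminus B$ have measure at most $m(B)/K$.*

A *band* is a range $Z<z\le(1+\epsilon)Z$. We always take $1+\epsilon<\rho^{-n}$, so that no band contains both a tile and one of its descendants.

PROPOSITION 3.3 *For each $\delta\in(0,1)$ there are $K$ and $\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$, let $B$ be $K$-resolved at $Z$, and put $\mu=\epsilon Z\,m(B)$. With probability at least $1-Ce^{-c\sqrt\mu}$, the set*

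$$\{T: X_T\in B,\ Z<z(T)\le(1+\epsilon)Z\}$$

*has between $(1-\delta)\mu$ and $(1+\delta)\mu$ members, and its longest chain has between $(2-\delta)\sqrt\mu$ and $(2+\delta)\sqrt\mu$ members. The constants $C,c>0$ do not depend on $B$ or $Z$.*

*Proof* Let $s=s(Z)$, and let $J$ be the interval of sizes in the band, so that $|J|\asymp\epsilon s$. The *blocks* are the tiles which are the first in their line of descent to have size at most $Ks$. Condition on the cuts which produce the blocks. The subtrees of different blocks, with their sample points, are then independent.

Take $K\ge\alpha^{-2}$. Every tile in the band lies between 2 and $D$ generations below its block, where $D$ depends on $K$. Constants in $O(\cdot)$ may depend on $K$, but not on $\epsilon$.

*Step 1: two density bounds.* Fix a block $Q$, and identify its descendants down to generation $D$ by their positions in the tree. Let $P$ be a proper descendant, and let $0\le\theta\le1-\alpha$. Given the parent of $P$, the quantity $|P|-\theta\ell(P)$ is a piecewise linear function of the newly cut edge, with slope at least $\alpha$. Hence

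$$|P|-\theta\ell(P)\ \text{ has density } O(1/s). \tag{6}$$

Next let $T\ne T'$ lie between 2 and $D$ generations below $Q$, with parents $P$ and $P'$. We claim that

$$(|T|,|T'|)\ \text{ has joint density } O(1/s^2). \tag{7}$$

If $P\ne P'$, we may assume that $P'$ is not an ancestor of $P$. Then $|T|$ does not depend on the cut of $P'$, and two uses of (4) give (7). If $P=P'$, then $|T|+|T'|=2|P|-\ell(P)$ has density $O(1/s)$ by (6). Given $P$, so does $|T|$, and (7) again follows.

*Step 2: comparison with a product density.* For a tile $T$ with parent $P$, let $T(\sigma)$ be the box it occupies when the cut of $P$ gives it size $\sigma$. Given $P$, the pair $(X_T,|T|)$ has density

$$g_T(x,\sigma)=\frac{\mathbf 1\{\sigma\in W_P\}\,\mathbf 1\{x\in T(\sigma)\}}{|W_P|\,m(T(\sigma))}.$$

Consider $\int(\sup_{\sigma\in J}g_T-\inf_{\sigma\in J}g_T)\,\mathrm dx$. It is zero if $J$ misses $W_P$. It is $O(\epsilon/s)$ if $J\subseteq W_P$, because the boxes $T(\sigma)$ are nested and their measures agree to within a factor $1+O(\epsilon)$. Otherwise it is $O(1/s)$, and an endpoint of $W_P$ lies in the closure of $J$. By (6) this last case has probability $O(\epsilon)$. The expected value of the integral is therefore $O(\epsilon/s)$.

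Let $g=\sum_TEg_T$ be the intensity of the pairs $(X_T,|T|)$ on $Q\times J$. Let $g_1$ be the part of it arising when $Q$ contains exactly one tile of the band. Given all cuts, $X_T$ has density $O(s^{-n})$, so (7) gives

$$0\le g-g_1\le C_1\epsilon s^{-n-1}$$

for some $C_1=O(1)$. For $x\in Q$ define

$$g^+(x)=\sum_TE\sup_{\sigma\in J}g_T,\qquad g^-(x)=\Big(\sum_TE\inf_{\sigma\in J}g_T-C_1\epsilon s^{-n-1}\Big)_+ .$$

Then almost everywhere

$$g^-(x)\le g_1(x,\sigma)\le g(x,\sigma)\le g^+(x),\qquad\text{and}\qquad |J|\int_Q(g^+-g^-)\,\mathrm dx=O(\epsilon^2). \tag{8}$$

When $Q$ contains exactly one tile $T$ of the band, declare it *good* with probability $g^-(X_T)/g_1(X_T,|T|)$, independently for different blocks. All other tiles of the band are *bad*. The good pair has density $g^-(x)$, which does not involve $\sigma$. The bad pairs have intensity at most $g^+(x)-g^-(x)$.

*Step 3: counts and good chains.* The blocks inside $B$ have total measure at least $(1-1/K)m(B)$, and those meeting $B$ have total measure at most $(1+1/K)m(B)$. By Proposition 3.1 we can fix $K$, independently of $\epsilon$, so that the expected number of tiles being counted is within $\delta\mu/10$ of $\mu$.

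There are $O(\mu/\epsilon)$ blocks meeting $B$. The sum of the last expression in (8) over these blocks is thus at most $\Lambda=C_2\epsilon\mu$, with $C_2=O(1)$. Each block contributes at most $2^D$ tiles. For small $\epsilon$, Hoeffding's inequality shows that the total count and the good count are both within $\delta\mu/5$ of $\mu$, except with probability $Ce^{-c\mu}$.

Condition on which blocks have good tiles, and on the sample points of those tiles. Their sizes are then independent and uniform on $J$, so the relative order of sizes and heights is a uniform permutation. By (5), the longest good chain has length within $\delta\sqrt\mu/2$ of $2\sqrt\mu$, with the required probability.

*Step 4: bad chains.* We use Hammersley's first moment argument [8]. Once $l$ sample points are given, a chain requires the sizes to lie in one particular order. By (8) and independence, the expected number of chains of $l$ bad tiles from different blocks meeting $B$ is at most

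$$\frac{\Lambda^l}{(l!)^2}\le\Big(\frac{e^2\Lambda}{l^2}\Big)^l .$$

Take $l=\lceil2e\sqrt\Lambda\rceil$. Except with probability $4^{-l}$, every bad chain has at most $2^{D+1}e\sqrt{C_2\epsilon\mu}$ members. This is below $\delta\sqrt\mu/2$ when $\epsilon$ is small. Every chain is the union of a good chain and a bad one, which completes the proof. ■

A related conditional uniformity holds exactly for small gaps in Kakutani's procedure [6, Lemma 3.1].

We now join bands together, using a grid argument of the kind in [7]. For $0<a\le1$ put

$$\omega(a,\sigma)=\sup\{|r(x)-r(y)|: r(x)\le2a,\ \|x-y\|\le\sigma\}.$$

Call the pair $(a,Z)$ *$K$-fine* if $Ks(Z)<|\Omega|$ and $\omega(a,Ks(Z))\le a/K$.

Let $I\subseteq[0,\min(2a,1)]$ be an interval. A point within $\sigma$ of both $\{r\in I\}$ and its complement has rank within $\omega(a,\sigma)$ of an endpoint of $I$. Such points have measure at most $4\omega(a,\sigma)$. This is how sets of the form $\{r\in I\}$ are shown to be resolved below.

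PROPOSITION 3.4 *For all $\delta,\eta\in(0,1)$ there are $K,C,c>0$ such that, if $(a,Z)$ is $K$-fine, the following hold with probability at least $1-Ce^{-c\sqrt{aZ}}$.*

(1) *The tiles with $h\le a$ and $z\le Z$ include a chain of length at least $(2-\delta)\sqrt{aZ}$.*

(2) *Every history of a tile with $h\le a$ and $z\le Z$ contains at most $(2+\delta)\sqrt{aZ}$ tiles with $z>\eta Z$.*

*Proof* Let $\delta'=\delta/6$, and fix an $\epsilon$ allowed by Proposition 3.3 for $\delta'$. Put $Z_j=Z(1+\epsilon)^{-j}$, and fix $G$ with $Z_G\le\min(\eta,\delta')Z$. We apply Proposition 3.3 to the bands $(Z_{j+1},Z_j]$ with $0\le j<G$, and to a bounded number of sets $\{r\in I\}$ with $|I|\asymp a$. All of these sets are resolved as required when $K$ is large.

For (1), use $I=(aZ_{j+1}/Z,\ aZ_j/Z]$ in band $j$. This gives a chain of length at least $(2-\delta')\sqrt{a/Z}\,(Z_j-Z_{j+1})$. The union of these chains is a chain, of length at least $(2-\delta')(1-\delta')\sqrt{aZ}$.

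For (2), divide $[0,\min(2a,1)]$ into a fixed number of equal parts, of length $\Delta\le\delta'a/G$. Use every interval with endpoints on this grid.

The part of a history with $z>Z_G$ has at most $G$ parent steps. For large $K$, each changes the height by at most $\delta'a/G$. Hence the heights on this part stay below $2a$, and their total upward variation is at most $(1+\delta')a$.

The members of the history in band $j$ form a chain. Enclose their heights in a grid interval $I_j$, adding at most $2\Delta$ to their range. Then $\sum_j|I_j|\le(1+3\delta')a$. By the Cauchy–Schwarz inequality, the number of tiles is at most

$$(2+\delta')\sum_j\sqrt{|I_j|(Z_j-Z_{j+1})}\le(2+\delta')\sqrt{(1+3\delta')aZ}\le(2+\delta)\sqrt{aZ}. \qquad■$$

### 3.2 *The distribution of the sample points*

Let $x_1,\ldots,x_{N_k}$ be the points sampled in the first $k$ iterations, including the initial point.

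THEOREM 3.5 *Let $A>1$ and let Assumption* 2.1 *hold. With probability* 1, *Algorithm* 1 *has the following properties.*

(1) *For every $a_0>0$, $t(T)/\sqrt{h(T)z(T)}\to2$ as $z(T)\to\infty$ through the tiles with $h(T)\ge a_0$.*

(2) *For every continuous $\varphi$ on $\Omega$ which vanishes on a neighbourhood of the set of global minimizers,*

$$\lim_{k\to\infty}\frac1{k^2}\sum_{i=1}^{N_k}\varphi(x_i)=\int_\Omega\frac{\varphi(x)}{4\,r(x)}\,\mathrm dx .$$

*Proof* Since $r$ is uniformly continuous, for fixed $a$ and $K$ the pair $(a,Z)$ is $K$-fine for all large $Z$. By the Borel–Cantelli lemma we may assume that, for all rational $a$, $\delta$, and $\eta$, the conclusions of Proposition 3.4 hold for all large integers $Z$.

Apply Proposition 3.3 in the same way to $B=\Omega$ and to consecutive bands with one fixed $\epsilon$. Summing a geometric series shows that every history has at most $C\sqrt{Z'}+O(1)$ tiles with $z\le Z'$. Thus a tile with $h\le a$ and $z\le Z$ has

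$$t(T)\le(2+\delta)\sqrt{aZ}+C\sqrt{\eta Z}+O(1), \tag{9}$$

where $C$ does not depend on $\eta$.

For the lower bound, let $h(T)\ge a+\delta$ and let $Z$ be the largest integer below $z(T)$. Suppose a member of the chain in Proposition 3.4(1) is not cut before iteration $t(T)$. At the start of that iteration it lies in a tile $P$ of the cover. This tile is larger than $T$, and so must be higher than $T$. Hence $r$ varies by at least $\delta$ on $P$.

Only finitely many tiles $P$ have this property, and $t(T)\le t(P)$. So, with finitely many exceptions $T$, the whole chain is cut before $T$. Proposition 2.3(1) then gives $t(T)\ge(2-\delta)\sqrt{aZ}$. Using this and (9) on finer and finer finite grids of values $a$ proves (1).

For (2), a fixed box $B\subseteq\Omega$ of positive measure is $K$-resolved at all large $Z$. Summing the counts in Proposition 3.3 over consecutive bands gives

$$\#\{T: X_T\in B,\ z(T)\le Z\}\sim m(B)Z$$

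almost surely, simultaneously for a countable dense family of boxes. Place mass $k^{-2}$ at each point $(X_T,z(T)/k^2)$. The resulting measures therefore converge vaguely to Lebesgue measure on $\Omega\times[0,\infty)$.

Let $X'_T\in T$ be the new point drawn when $T$ is cut. As $\|X'_T-X_T\|\le|T|$, the same limit holds with $X'_T$ in place of $X_T$. Also

$$\sum_{i=1}^{N_k}\varphi(x_i)=\varphi(x_1)+\sum_{t(T)\le k}\varphi(X'_T).$$

We may take $\varphi\ge0$, and $r$ is bounded away from zero on its support. By (1), apart from finitely many tiles, the last sum lies between the two sums over

$$\frac{z(T)}{k^2}\le\frac{1\pm\delta}{4\,r(X'_T)}.$$

Letting $k\to\infty$ and then $\delta\to0$ gives (2). ■

COROLLARY 3.6 *Under the same conditions, with probability* 1:

(1) *for $0<a<b\le1$, the number of sample points with rank in $[a,b]$ is asymptotic to $\tfrac14k^2\log(b/a)$;*

(2) *the size of the largest tile in the cover is asymptotic to $(4\kappa/k^2)^{1/n}$;*

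(3) *the proportion of sample points outside any neighbourhood of the set of global minimizers tends to zero.*

*Proof* The rank is uniformly distributed and its contours are null, so Theorem 3.5(2) gives (1). By (9) and Proposition 3.4(1) with $a=1$, the last tile with $z\le Z$ is cut in iteration $(2+o(1))\sqrt Z$. This gives (2). Letting $a\to0$ in (1) shows that $N_k/k^2\to\infty$, which gives (3). ■

### 3.3 *The rate of convergence*

The density (2) is not integrable, so the total cost depends on the behaviour of $f$ near its minimizers. The following is assumed for the rest of this section.

ASSUMPTION 3.7 *There is a unique global minimizer $x^*$, and it is non-degenerate in the sense that*

$$f(x^*+v)-f(x^*)=q(v)+o(\|v\|^p)\quad\text{as }v\to0\text{ with }x^*+v\in\Omega .$$

*Here $q$ is continuous and positively homogeneous of degree $p>0$ on the cone of feasible directions, and $q(v)>0$ for $v\ne0$.*

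The expansion holds at a smooth interior minimizer with positive definite Hessian. It also holds for $f=\sum_i|f_i|$ when the $f_i$ are differentiable, vanish at $x^*$, and have a Jacobian of rank $n$ there.

PROPOSITION 3.8 *Under Assumptions* 2.1 *and* 3.7:

(1) *$r(x)\asymp\|x-x^*\|^n$, and there are $O(1+aZ)$ tiles with $h\le a$ and $Z\le z\le2Z$;*

(2) *for each $\eta>0$ there is $C_\eta$ such that*
$$r(y)\le(1+\eta)r(x)+C_\eta\|x-y\|^n\quad\forall x,y\in\Omega, \tag{10}$$
*and for each $K$, the pair $(a,Z)$ is $K$-fine whenever $aZ$ is large enough;*

(3) *there is $C$ such that every member $T'$ of a history of a tile with $h\le a$ and $z\le Z$ satisfies*
$$h(T')\le a\sqrt{Z/z(T')}+C/z(T'). \tag{11}$$

*Proof* By homogeneity, $m\{f\le f(x^*)+\phi\}\sim m\{q\le1\}\phi^{n/p}$ as $\phi\to0$. Hence

$$r(x^*+v)\sim m\{q\le1\}\,q(v)^{n/p}. \tag{12}$$

With compactness, this gives the first claim in (1). The tiles counted in (1) lie in a ball of measure $O(a+1/Z)$. Each has measure at least $c/Z$, and they overlap a bounded number of times. This gives the second claim.

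If (10) fails, there are $x_j,y_j$ with $r(y_j)>(1+\eta)r(x_j)+j\|x_j-y_j\|^n$. By (1), $\|x_j-y_j\|=o(\|y_j-x^*\|)$. Pass to a subsequence on which $y_j$ converges. Then $r(x_j)/r(y_j)\to1$, by (12) if the limit is $x^*$ and by continuity otherwise. This is a contradiction. Now (10) gives $\omega(a,\sigma)\le2\eta a+C_\eta\sigma^n$, and the rest of (2) follows.

For (3), suppose $l$ parent steps follow $T'$ in the history. Then $\rho^{-nl}\le Z/z(T')$, and the successive parents have sizes at most $|T'|,\rho|T'|,\rho^2|T'|,\ldots$. Apply (10) at each parent step, with $1+\eta=\rho^{-n/2}$. This gives

$$h(T')\le\rho^{-nl/2}a+C_\eta\sum_{i=0}^{l-1}\rho^{-ni/2}\rho^{ni}|T'|^n,$$

which implies (11). ■

Let $\Omega=S_0\supset S_1\supset\cdots$ be the tiles containing $x^*$. They are almost surely unique. For any tile $T$, let $j(T)$ be the largest $j$ with $T\subseteq S_j$.

The probability that $X_{S_j}$, or the cut of $S_j$, comes within $|S_j|/(j+1)^2$ of $x^*$ is $O((j+1)^{-2})$. A tile with $j(T)=j$ either equals $S_j$ or is separated from $x^*$ by that cut. The Borel–Cantelli lemma therefore gives, almost surely, a random $c>0$ such that

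$$\|X_T-x^*\|\ge c\,|S_{j(T)}|\,(j(T)+1)^{-2}\quad\text{for every tile }T. \tag{13}$$

Let $\tau(a)$ be the least $k\ge0$ with $r(x^{(k)})\le a$. The next result shows that $\tau(a)$ is essentially the iteration at which work at rank $a$ begins.

PROPOSITION 3.9 *With probability* 1, *the following hold for every $C_0\ge1$, uniformly over $e^{-C_0k}\le a\le1$ as $k\to\infty$.*

(1) *If $h(T)\le C_0a$, then $t(S_{j(T)})\ge\tau(a)-O(\log^2k)$.*

(2) *If $h(T)z(T)\le C_0$ and $az(T)\le C_0$, then $t(T)\le\tau(a)+O(\log^2k)$.*

*Moreover, $\tau(a)\asymp\log(1/a)$ as $a\to0$.*

*Proof* Let $T$ be as in (2), and let $T'\prec T$. Both tiles have generation $O(k)$, and both sample points lie within $O(|T|)$ of $x^*$. By (13), $|S_{j(T)}|$ and $|S_{j(T')}|$ are $O(k^2|T|)$. In particular $|T|<|T'|=O(k^2|T|)$.

Proposition 3.8(1) allows $O(1)$ such tiles $T'$ in each dyadic range of fineness, and hence $O(\log k)$ in all. By Proposition 2.3(2), $T$ is cut within $O(\log k)$ iterations of its parent.

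All ancestors of $T$ satisfy the conditions in (2) with one larger constant, since each lies within a bounded multiple of its size from $x^*$. Also $T$ is $O(\log k)$ generations below $S_{j(T)}$. Thus

$$t(T)\le t(S_{j(T)})+O(\log^2k). \tag{14}$$

Let $i$ be the first index for which $r\le a$ throughout $S_i$. Then $|S_i|^n\asymp a$. The waiting bound just proved gives $t(S_j)-t(S_{j-1})=O(\log k)$ for $j\le i+O(1)$, where we put $t(S_j)=0$ for $j<0$.

By (13), every tile with $h(T)\le C_0a$ has $j(T)\ge i-O(\log k)$. This applies to the tile created with the first sample point of rank at most $a$, for which $\tau(a)\ge t(S_{j(T)-1})$. As $\tau(a)\le t(S_i)$, we obtain

$$\tau(a)=t(S_i)+O(\log^2k). \tag{15}$$

The same bound on $j(T)$ now gives (1). A tile as in (2) has $j(T)\le i+O(1)$, so (14) and (15) give (2).

Finally, $h(S_i)z(S_i)=O(1)$. By (11), every member of a history of $S_i$ has $hz=O(1)$. There are $O(1)$ such tiles in each dyadic range of fineness, so $i<t(S_i)=O(i+1)$. Since $i\asymp\log(1/a)$, the last claim follows from (15) with $k=\lceil\log(1/a)\rceil$. ■

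Soon after iteration $\tau(a)$, a small tile may be cut before the tiles which would have delayed it exist. The next result bounds the number of such cuts.

PROPOSITION 3.10 *There is $C$ such that, for all $j\ge0$ and integers $w\ge1$, with probability at least $1-2^{-w}$ at most $Cw^5$ descendants of $S_j$ are cut in the $w$ iterations following $t(S_j)$.*

*Proof* Condition on $S_j$ and its sample point. If $2N$ descendants are cut in these iterations, the first $2N$ form, with $S_j$, a rooted subtree of depth at most $w$. There are at most $4^{2N+1}$ possible subtrees. In each, choose $N$ non-root tiles with different parents by a fixed rule.

Label each chosen tile with the number of iterations from $t(S_j)$ until it is cut, and with the dyadic range $(L/2,L]$ containing its parent's size. There are at most $(Cw^2)^N$ labellings. Fix a subtree and a labelling, and group the chosen tiles by generation and label. There are at most $G=O(w^3)$ groups. If the labelling is correct, no two tiles in a group are comparable under $\prec$.

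Condition on all generations before a given one, and suppose the parents' sizes agree with the labels. The pairs $(X_T,|T|)$ of the chosen tiles in this generation are independent. For a tile with parent $P$, the law of this pair is at most a constant times

$$\tfrac12\big(\delta_{X_P}+\mathrm{Unif}(P)\big)\otimes\mathrm{Unif}[0,L],$$

where $\delta_{X_P}$ is a point mass. Under these product laws the heights are distinct, and incomparability prescribes the order of the sizes. So a group of $g$ tiles is pairwise incomparable with conditional probability at most $C^g/g!$.

Multiply over groups and generations. The multinomial theorem gives $\prod 1/g!\le G^N/N!$. The probability of $2N$ cuts is therefore at most $4^{2N+1}(Cw^5)^N/N!$. This is below $2^{-w}$ when $N$ is a large enough multiple of $w^5$. ■

THEOREM 3.11 *Let $A>1$ and let Assumptions* 2.1 *and* 3.7 *hold. Put $Y_j=\log(1/r(x^{(j)}))$. With probability* 1, *Algorithm* 1 *satisfies $Y_k\asymp k$ and*

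$$N_k\sim\frac14\int_0^\infty\big(k-\tau(e^{-y})\big)_+^2\,\mathrm dy\sim\frac12\sum_{j=0}^k(k-j)Y_j .$$

*Proof* The last claim of Proposition 3.9 gives $Y_k\asymp k$. In particular, only ranks above $e^{-C_0k}$ are found in $k$ iterations, for some $C_0$ and all large $k$.

Fix a small $\delta>0$ and put $a_i=e^{-i\delta}$. Layer $i$ consists of the tiles with $a_{i+1}<h\le a_i$. Let $0\le i\le C_0k/\delta$, let $b$ be a multiple of $\delta$ in $(0,2]$, and write

$$a=a_i,\qquad M=b^2k^2/4,\qquad Z=M/a.$$

For each $k$ we apply Propositions 3.3 and 3.4 a total of $O(k\log k)$ times. Their hypotheses hold by Proposition 3.8(2), and each application fails with probability $O(\exp(-ck^{1/4}))$. Almost surely, none fails when $k$ is large. Below, constants in $O(\cdot)$ terms which display $\delta$ do not depend on $\delta$.

*Step 1: every tile with $h\le a$ and $z\le Z$ is cut by iteration $\tau(a)+bk+O(\delta k)$.* Split its history into three parts.

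By (11), the members with $z\le Z/M^2$ have $hz\le1+C$ and $az\le1$. The position of a tile in a history is the iteration in which it is cut. By Proposition 3.9(2), there are thus at most $\tau(a)+O(\log^2k)$ of these members.

Cover the range $Z/M^2<z\le\delta^4Z$ by $O(\log k)$ consecutive bands $(z',(1+\epsilon)z']$. Here $\epsilon$ is fixed by Proposition 3.3 with tolerance $1/2$. By (11), the members in one band form a chain with heights at most

$$a'=\min\{1,\ a\sqrt{Z/z'}+C/z'\}.$$

If $a'z'<\sqrt k$, there are $O(\sqrt k)$ of them by Proposition 3.8(1). Otherwise Proposition 3.3 bounds their number by $3\sqrt{a'z'}\le3(M\sqrt{z'/Z}+C)^{1/2}$. The sum over all these bands is $O(\delta k)+o(k)$.

By Proposition 3.4(2), at most $(1+\delta/2)bk$ members have $z>\delta^4Z$. This proves Step 1.

*Step 2: with $o(k^3)$ exceptions over all layers, a tile $T$ of layer $i$ with $z(T)>Z$ and $t(T)\le k$ has $t(T)\ge\tau(a)+bk-O(\delta k)$.* Put $a''=a_{i+2}$. Proposition 3.4(1) gives a chain of length at least $bk-O(\delta k)$ with $h\le a''$ and $z\le Z$. Its members are cut in different iterations, all later than $\tau(a)$. If they are all cut before $T$, the claim holds.

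Otherwise one of them lies in a tile $P$ of the cover at the start of iteration $t(T)$. This tile is larger than $T$, and hence higher. By (10),

$$(1+\delta)a''\le h(T)<h(P)\le(1+\delta/2)a''+C_{\delta/2}|P|^n .$$

So $a''z(P)$ and $h(P)z(P)$ are bounded by a constant depending on $\delta$. Both parts of Proposition 3.9 now give

$$t(T)\le t(P)\le\tau(a'')+O(\log^2k)\le t(S_{j(T)})+O(\log^2k).$$

Here $j(T)\le k$. Apply Proposition 3.10 to every $j\le k$ with $w=\lceil\log^3k\rceil$. The failure probabilities are summable in $k$, so almost surely there are only $O(k\log^{15}k)$ such tiles.

*Step 3: layer $i$ has $\delta b^2k^2/4+O(\delta^2k^2)$ tiles with $z\le Z$.* By Proposition 3.8(1), those with $z\le\delta^2Z$ number $O(\delta^2k^2)+O(k)$. The others lie in a bounded number of consecutive bands ending at $Z$. Apply Proposition 3.3 to these bands with $B=\{a_{i+1}<r\le a_i\}$. The claim follows because $m(B)Z=(1-e^{-\delta})M$.

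*Step 4: summation.* Let $d_i=(k-\tau(a_i))_+/k$. Use Step 2 with $b$ just large enough that its bound exceeds $k$. Use Step 1 with the largest $b$, if any, for which its bound is at most $k$. These values of $b$ are $d_i+O(\delta)$, and $d_i=O(\delta)$ if the second does not exist. Apart from the exceptions in Step 2, the number of tiles of layer $i$ cut in $k$ iterations is therefore

$$\frac\delta4\big(k-\tau(a_i)\big)_+^2+O(\delta^2k^2).$$

Each cut costs one evaluation, and there are $O(k/\delta)$ layers. Since $\tau$ is monotone, summing gives

$$N_k=\frac14\int_0^\infty\big(k-\tau(e^{-y})\big)_+^2\,\mathrm dy+O(\delta k^3).$$

Now $\tau(e^{-y})\le j$ exactly when $y\le Y_j$. Hence the integral equals $\sum_{j<k}(2(k-j)-1)Y_j$. This is of order $k^3$, and differs from $2\sum_{j\le k}(k-j)Y_j$ by $O(k^2)$. Letting $\delta\to0$ along a sequence completes the proof. ■

COROLLARY 3.12 *Under the conditions of Theorem* 3.11, *with probability* 1,

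$$N_k\asymp k^3\qquad\text{and}\qquad\log\frac1{f(x^{(k)})-f(x^*)}\asymp N_k^{1/3}.$$

*Proof* By (12) and Assumption 3.7, the logarithm is $(p/n)Y_k+O(1)$. Both claims now follow from Theorem 3.11. ■

## 4. Examples and discussion

### 4.1 *Monotone functions*

For a monotone function of one variable, every constant can be found.

PROPOSITION 4.1 *Let $A>1$, and let $f$ be continuous and strictly increasing on $\Omega=[0,1]$. Put*

$$\gamma=\frac1{1-2\alpha}\int_\alpha^{1-\alpha}\log\frac1v\,\mathrm dv.$$

*With probability* 1, *$N_k\sim\gamma k^3/12$ and $\log(1/x^{(k)})\sim(12\gamma^2N_k)^{1/3}$.*

*Proof* The algorithm only compares function values, so we may take $f(x)=r(x)=x$. The leftmost tile is always the lowest. It is cut in every iteration, and so $x^{(k)}=X_{S_k}$. The strong law of large numbers and (13) give $Y_k\sim\gamma k$. Theorem 3.11 now gives both claims. ■

For the value $A=3/2$ used in [13], $\gamma\approx0.700$ and $(12\gamma^2)^{1/3}\approx1.80$.

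### 4.2 *Midpoint cuts*

The order of growth in Theorem 3.5 changes when $A=1$.

PROPOSITION 4.2 *Let $A=1$, let Assumption* 2.1 *hold, and let $0<a\le1$. With probability* 1, *at most $4k/a+O(1)$ of the points sampled in $k$ iterations have rank at least $a$.*

*Proof* After finitely many iterations, $r$ varies by less than $a/4$ on every tile of the cover. Suppose a tile $T$ of generation $d$, containing a point of rank at least $a$, is cut after that time and by iteration $k$.

Every tile of the cover which meets $\{r\le a/2\}$ is then lower than $T$, and so must be smaller. Hence all tiles of generation $d$ meeting that set have already been cut. There are at least $2^{d-1}a$ of them. They have equal sizes, so at most one is cut per iteration. Thus $2^d\le2k/a$, and fewer than $4k/a$ tiles belong to such generations. ■

The local rates also differ. With $A=1$, at most $j$ tiles are cut in iteration $j$, so $N_k\le1+k(k+1)/2$. In the monotone example $x^{(k)}\le2^{-k}$, which is at most $\exp(-c\sqrt{N_k})$. Proposition 4.1 shows that randomizing the cuts over any interval, however short, lowers the exponent from $1/2$ to $1/3$.

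These results give an asymptotic explanation for the observations in [13]. For $A>1$, the parameter enters the cutting times in Theorem 3.5 only through $\kappa$, which cancels when sample points are counted. At $A=1$ the sizes within a generation coincide, and the random permutations behind (2) disappear.

### 4.3 *Scope*

Some condition on the contours is necessary, since for constant $f$ only one tile is cut per iteration. Continuity is used to show that parent steps barely change the height. No claim is made for discontinuous objectives, including those formed with an extreme barrier.

Theorem 3.5 allows any number of global minimizers, whereas Theorem 3.11 is proved only for one. A positive minimum tile size, as used in the computations of [13], eventually halts the process. It does not change the iteration in which any larger tile is cut.

## 5. Conclusion

TILECUTTER with uniformly random cuts has been analysed without restarts or a minimum tile size, for continuous objectives with contours of measure zero. Away from the global minimizers, its sample points have asymptotic density $k^2/(4r(x))$ for every $A>1$ and in every dimension. Each halving of the rank thus receives asymptotically the same number of points. A non-global local minimizer receives the same limiting density as any other point on its contour.

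At a unique non-degenerate global minimizer, the same allocation operates at every scale, starting when that scale is first reached. This gives the cost formula (3) and an error of $\exp(-\Theta(N^{1/3}))$.
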